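# The Price of an Incoherent Basis in Compressed Sensing Shadow Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed sensing shadow tomography (CSST) reconstructs length-$N$ time traces of weight-$w$ Pauli observables from classical shadows taken at $m$ random timesteps. Its guarantee for root-mean-square error $\epsilon$ uses order $\epsilon^{-2}$ shots for exactly sparse traces, but order $\epsilon^{-4}$ shots for damped oscillations. We show that this loss is real and that no incoherent basis removes it.

Consider traces with $K$ modes, and let $K/N\le\epsilon^2\le c$ for a small constant $c$. In every orthonormal basis of coherence $\mu$, some undamped trace needs $\Omega\big(K/(\mu^2\epsilon^2\log(1/\epsilon))\big)$ coefficients. This is sharp up to logarithms for $1\le\mu\le1/\epsilon$.

For bounded $\mu$, $\epsilon\le1/\mathrm{polylog}\,N$ and small constant failure probability, we deduce a lower bound of $\widetilde\Omega(3^wK/\epsilon^4)$ shots for shrinkage decoders that return $O(m)$ coefficients. These include LASSO, basis pursuit and least-squares refits, even when tuned on the ground truth. CSST attains the bound for arbitrary frequencies, decay rates, amplitudes and Jordan blocks. With unrestricted decoding of the same kind of data, the optimum is $\widetilde\Theta(3^wK/\epsilon^2)$.

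## I. Introduction

Following a Pauli expectation value through time is expensive, because every point of the curve requires fresh runs of the device. Barreto and Lidar [1] proposed CSST to lower this cost. The protocol collects local classical shadows [2] at $m$ random timesteps out of $N$. It then recovers each trace $f_j=\mathrm{Tr}(O\rho(t_j))$ by $\ell_1$ minimization in a discrete Fourier or cosine basis (DFT or DCT). An exactly $s$-sparse trace costs $\widetilde O(3^ws/\epsilon^2)$ shots, where tildes hide polylogarithmic factors.

Physical frequencies rarely lie on the transform grid, so Ref. [1] also treats damped oscillations. For one oscillation it bounds the error due to the coefficient tail by $O(s^{-1/2}\log(N/s))$. This calls for $s\approx\epsilon^{-2}$ coefficients and about $3^w\epsilon^{-4}$ shots. For $K$ modes the tail bound depends on the amplitudes and may grow linearly in $K$, which gives $3^wK^2\epsilon^{-4}$ shots. The authors regard this analysis as conservative and suggest trying other representations.

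We determine how much can be gained by a better analysis, a better basis, and a better decoder.

**A better analysis improves the dependence on $K$.** Every bounded trace with $K$ modes has normalized DFT and DCT coefficients of $\ell_1$ norm $O(\sqrt K\log(2N/K))$. Unmodified CSST therefore needs only $\widetilde O(3^wK/\epsilon^4)$ shots, with no condition on amplitudes, frequency gaps or diagonalizability.

**A better incoherent basis does not improve the exponent of $\epsilon$.** Let $\mu$ be the largest entry of the unitary transform, multiplied by $\sqrt N$. The sampling theorem used in [1] treats $\mu$ as a constant. Suppose that all undamped $K$-mode traces have $s$-term approximations with error $\epsilon$, where $K/N\le\epsilon^2\le c$. We prove the uncertainty relation
$$
\mu^2\,s\,\epsilon^2\;\ge\;\frac{cK}{\log(1/\epsilon)} . \tag{1}
$$
For $K=2$, the hard example is a single precessing qubit.

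Equation (1) limits what a sparsity analysis can certify. We also bound the error of the reconstructions themselves. For bounded $\mu$ and $K/N\le\epsilon^2\le1/\mathrm{polylog}\,N$, decoders that penalize coefficient magnitudes and return $O(m)$ coefficients need
$$
N_{\rm tot}=\widetilde\Omega\big(3^wK/\epsilon^4\big) \tag{2}
$$
shots to achieve a small constant failure probability. Equations (1) and (2) are our main results.

**A decoder that uses no fixed basis gains a factor $\epsilon^{-2}$.** Truncating a few Hankel matrices built from CSST data achieves $\widetilde O(3^wK/\epsilon^2)$ shots. This is optimal for local classical shadows, up to logarithms.

Section II describes earlier work and the signal model. Section III derives the bounds, and Section IV discusses their scope. Three longer derivations appear in the appendices.

## II. Background

We write $c,C$ for positive absolute constants that may change from line to line. The error of an estimate $g$ is
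$$
\mathrm{RMSE}(f,g)=\Big(\frac1N\sum_{j=0}^{N-1}|f_j-g_j|^2\Big)^{1/2}.
$$

### A. Prior work

#### 1. Shadow tomography of time series

Schreiber, Eisert and Meyer [3] combined tomography with compressed sensing for parametrized states. Reference [1] gives guarantees for Pauli traces. Its shot counts are sufficient budgets, and it makes no claim of optimality.

#### 2. Basis mismatch

Chi et al. [4] analyzed the damage that off-grid frequencies cause to DFT-based recovery. Known remedies use redundant frames [5] or continuous dictionaries [6]. Cai, Chen, Shao and Wang [7] recently showed that signals with arbitrary real frequencies have sparse approximations in a fixed Haar–Fourier basis. We know of no earlier lower bound for such signals that covers every orthonormal basis in terms of its coherence.

The closest analogues are the logarithmic lower bounds of Olevskii and Bochkarev for uniformly bounded orthonormal systems [8], and finite Balian–Low theorems [9]. Our argument uses two classical tools, Hardy's inequality and the Poisson–Jensen inequality [10]. The quantity linking compressibility to shot noise is the ideal risk of Donoho and Johnstone [11].

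#### 3. Real-time methods

Denoising by Hankel rank reduction goes back at least to Cadzow [12]. Ostrovskii [13] obtained nearly parametric rates for unknown linear recurrences in Gaussian noise. Our Hankel decoder adapts these ideas to subsampled shadow data and serves as the benchmark for (2). Our $\ell_1$ upper bound follows the idea behind Peller's description of trace-class Hankel operators [14].

### B. Signal model and bases

Lindblad evolution produces sums of complex exponentials, with polynomial prefactors when the generator has Jordan blocks.

**Definition II.1.** A *$K$-mode trace* is a sequence $f_0,\dots,f_{N-1}\in[-1,1]$ of the form
$$
f_j=\sum_r p_r(j)\,z_r^{\,j},\qquad \sum_r(1+\deg p_r)\le K,
$$
where the $p_r$ are polynomials and the $z_r$ are nonzero complex numbers. It is *undamped* if every $p_r$ is constant and every $|z_r|=1$.

A damped cosine has two modes, and we assume $2\le K\le N$ throughout. The shifts of a $K$-mode sequence span a space of dimension at most $K$. Hence every Hankel matrix $(f_{j_0+u+v})_{u,v}$ has rank at most $K$.

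A *basis* consists of vectors $\varphi_1,\dots,\varphi_N\in\mathbb C^N$ that are orthonormal for the average over time. Its coherence and the coefficients of $f$ are
$$
\mu=\max_{k,j}|\varphi_k(j)|,\qquad x_k=\frac1N\sum_jf_j\overline{\varphi_k(j)} .
$$
The DFT has $\mu=1$ and the DCT-II has $\mu\le\sqrt2$. Our coefficients equal those of [1] divided by $\sqrt N$, so RMSE is the Euclidean distance between coefficient vectors. Unitarity gives
$$
\sum_k|\varphi_k(j)|^2=N\quad\text{for every } j. \tag{3}
$$
We write $x_{[s]}$ for $x$ with all but its $s$ largest entries set to zero.

## III. Limits of estimation via shadow tomography and compressed sensing

### A. Method overview

As in [1], we draw a uniformly random set $\Omega$ of $m$ timesteps and take $N_{\rm ST}$ snapshots at each, so $N_{\rm tot}=mN_{\rm ST}$. For a Pauli observable of weight $w\ge1$, a snapshot at time $j$ yields an estimate $Y\in\{0,\pm3^w\}$ with
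$$
\mathbb EY=f_j,\qquad \mathbb EY^2=3^w. \tag{4}
$$
Let $y_j$ be the sample mean at time $j$. For $j\in\Omega$, put $A_{jk}=\varphi_k(j)/\sqrt m$ and $b_j=y_j/\sqrt m$.

We use the following guarantee from [1, Sec. III]. In the DFT or DCT basis, take $m=\widetilde O(s)$, capped at $N$, and $N_{\rm ST}=\widetilde O(3^w/\epsilon^2)$. Then quadratically constrained basis pursuit (QCBP) satisfies, with high probability,
$$
\mathrm{RMSE}\le C\,\frac{\|x-x_{[s]}\|_1}{\sqrt s}+\frac\epsilon2 . \tag{5}
$$

Our lower bound covers a larger class of reconstructions.

**Definition III.1.** A vector $\hat x\in\mathbb C^N$ is a *shrinkage solution* if the residual $\|b-A\hat x\|_2$ cannot be reduced by replacing one entry $\hat x_k$ with a number of modulus at most $|\hat x_k|$.

The following are all shrinkage solutions.

- Any minimizer of the squared residual plus a penalty that depends only on the magnitudes $|\hat x_k|$ and is nondecreasing in each. This includes LASSO and weighted or nonconvex penalties.
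- Any least-squares fit on a selected support, such as the output of orthogonal matching pursuit.
- Any QCBP minimizer. A replacement that reduced the residual would create slack, which could be used to reduce the $\ell_1$ norm.

An extreme point of the LASSO or QCBP solution set has at most $2m$ nonzero entries. Otherwise the vectors $\hat x_kAe_k\in\mathbb C^m$ on its support would be linearly dependent over $\mathbb R$. The magnitudes could then be perturbed in two opposite directions with $A\hat x$ fixed. The $\ell_1$ norm varies linearly along this perturbation, so optimality forces it to be constant, contradicting extremality. In particular, a unique solution has at most $2m$ nonzero entries.

### B. Compressibility of $K$ damped modes

Fix $Q\ge N$ equally spaced angles $\theta$, with any offset, and define
$$
\mathcal S(g)=\frac1Q\sum_\theta\Big|\sum_jg_je^{-i\theta j}\Big| .
$$
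Let $H$ be an $a\times a'$ Hankel matrix of a $K$-mode trace $f$, and let $n_H(j)$ count the entries of $H$ at which $f_j$ appears. A singular value decomposition gives
$$
\Big|\sum_jn_H(j)f_je^{-i\theta j}\Big|\le\sum_r\sigma_r|U_r(\theta)||V_r(\theta)|,
$$
where $U_r,V_r$ are Fourier transforms of unit vectors. By Cauchy–Schwarz, Parseval's identity and the rank bound,
$$
\mathcal S(n_Hf)\le\sum_r\sigma_r\le\sqrt K\,\|H\|_F\le\sqrt{Kaa'} . \tag{6}
$$

For an integer $1\le a\le(N+1)/2$, consider the trapezoid
$$
W_a(j)=\min\{1,\,(j+1)/a,\,(N-j)/a\}.
$$
Let $a_1$ be the largest power of two not exceeding $(N+1)/2$. Let $a_0$ be the largest power of two not exceeding $\min\{K,a_1\}$. We split $f$ into three kinds of pieces.

1. The $a_1\times(N+1-a_1)$ Hankel matrix has $n_H=a_1W_{a_1}$. Thus $\mathcal S(W_{a_1}f)\le\sqrt{3K}$.
2. For $2a\le a_1$, the function $2a(W_a-W_{2a})$ is the sum of $n_H$ over the two $a\times a$ Hankel matrices at the ends of the window. Thus $\mathcal S((W_a-W_{2a})f)\le\sqrt K$.
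3. The remainder $(1-W_{a_0})f$ has at most $2K$ nonzero entries. Parseval's identity gives $\mathcal S((1-W_{a_0})f)\le\sqrt{2K}$.

Summing over the powers of two from $a_0$ to $a_1$ yields
$$
\mathcal S(f)\le C\sqrt K\log(2N/K). \tag{7}
$$
For the DFT, $\|x\|_1=\mathcal S(f)$ with $Q=N$. For the DCT-II, $\|x\|_1\le2\sqrt2\,\mathcal S(f)$ with $Q=2N$. We may therefore take $s=O(K\epsilon^{-2}\log^2N)$ in (5), which proves the following.

**Theorem III.1 (Guarantee for arbitrary modes).** Every $K$-mode trace has $\|x\|_1\le C\sqrt K\log(2N/K)$ in the DFT and DCT-II bases. CSST reconstructs it to RMSE $\epsilon$, with high probability, from $\widetilde O(K/\epsilon^2)$ timesteps and $\widetilde O(3^wK/\epsilon^4)$ shots.

### C. Can another basis do better?

By (3), an incoherent basis has many vectors that are already large at the start of the window. Such a vector switches on abruptly, and this forces it to overlap many frequencies. We now make that statement quantitative.

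**The hard traces.** Put $q=\lfloor K/2\rfloor$. Draw $\omega,\theta_0,\dots,\theta_{q-1}$ independently and uniformly from $[0,2\pi)$, and set
$$
f_{a+ql}=\cos(\omega l+\theta_a),\qquad 0\le a<q . \tag{8}
$$
As a function of $j=a+ql$, the sequence $e^{i(\omega l+\theta_a)}$ is $e^{i\omega j/q}$ times a $q$-periodic sequence. So $f$ is an undamped $K$-mode trace.

These traces come from closed dynamics. Take a $q$-state clock and $w$ further qubits, in the state
$$
|a\rangle\langle a|\otimes2^{-w}\big(I+\cos\alpha\;Z^{\otimes w}+\sin\alpha\;X\otimes Z^{\otimes(w-1)}\big), \tag{9}
$$
with $a=0$ and $\alpha=\theta_0$ initially. One step advances the clock modulo $q$ and rotates the first of the $w$ qubits about the $Y$ axis by $\theta_{a+1}-\theta_a$, where $\theta_q=\theta_0+\omega$. This is a fixed unitary, so it is generated by a time-independent Hamiltonian. The trace of $Z^{\otimes w}$ is (8).

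**Reduction to analytic functions.** Fix any basis. Let $\Phi_k(z)\in\mathbb C^q$ be the polynomial with components
$$
\Phi_{k,a}(z)=\frac1N\sum_{l\ge0:\,a+ql<N}\overline{\varphi_k(a+ql)}\,z^l .
$$
We write $|\Phi_k|$ for its Euclidean norm and $\int$ for the average over the unit circle. On that circle, Cauchy–Schwarz gives
$$
|\Phi_k|^2\le\lceil N/q\rceil/N\le2/q. \tag{10}
$$

The coefficients of (8) are $x_k=\sum_aX_a$, where
$$
X_a=\tfrac12\big(e^{i\theta_a}\Phi_{k,a}(e^{i\omega})+e^{-i\theta_a}\Phi_{k,a}(e^{-i\omega})\big).
$$
Condition on $\omega$. The $X_a$ are independent and centered, and $|X_a|^2\le2\mathbb E|X_a|^2$. It follows that
$$
\mathbb E|x_k|^2\ge\tfrac14|\Phi_k(e^{i\omega})|^2,\qquad \mathbb E|x_k|^4\le3(\mathbb E|x_k|^2)^2.
$$
By the Paley–Zygmund inequality, $|x_k|\ge|\Phi_k(e^{i\omega})|/3$ with probability at least $1/12$. Averaging over $\omega$ gives, for $\tau>0$ and $p\in\{1,2\}$,
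$$
\mathbb E\min\{|x_k|,\tau\}^p\ge c\int\min\{|\Phi_k|,\tau\}^p. \tag{11}
$$

**Removing the spectral peaks.** Choose an integer $L\ge1$ and put $r=1-1/(2L)$. Choose $\lambda>0$ with
$$
\lambda\ge\log\big(\sqrt{2/q}\,/\tau\big). \tag{12}
$$
Let $\beta$ be the fraction of the circle on which $|\Phi_k|>\tau$. If $\beta\ge1/(L\lambda)$, the integral in (11) is at least $\tau^p/(L\lambda)$.

Suppose instead that $\beta<1/(L\lambda)$. The function $\log|\Phi_k|$ is subharmonic, and the Poisson kernel $P_r$ is bounded by $4L$. Using (10), (12) and the concavity of the logarithm, we find for $|z|=1$ that
$$
\begin{aligned}
\log|\Phi_k(rz)|&\le\big(P_r*\log\min\{|\Phi_k|,\tau\}\big)(z)+\big(P_r*\log_+(|\Phi_k|/\tau)\big)(z)\\
&\le\log\big(P_r*\min\{|\Phi_k|,\tau\}\big)(z)+4L\beta\lambda .
\end{aligned}
$$
The last term is less than $4$, and convolution with $P_r$ is a contraction on $L^p$. Combining the two cases with (11), we obtain
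$$
\mathbb E\min\{|x_k|,\tau\}^p\ge c\,\min\Big\{\frac{\tau^p}{L\lambda},\ \int|\Phi_k(rz)|^p\Big\}. \tag{13}
$$
Since $r^l\ge1/2$ for $l<L$, the last integral can be bounded below using only the first $qL$ entries of $\varphi_k$.

**The case $p=2$.** Let $K/N\le\eta\le1/2$, and take
$$
\lambda=\log(2/\eta),\qquad \tau^2=\frac{\mu^2\eta^2\lambda}{q},\qquad L=\lfloor\eta N/q\rfloor .
$$
These choices satisfy (12). By Parseval's identity, the integral in (13) is at least $E_k/4$, where
$$
E_k=\frac1{N^2}\sum_{j<qL}|\varphi_k(j)|^2\le\frac{\mu^2qL}{N^2}\le\frac{\tau^2}{L\lambda}.
$$
So the right side of (13) is at least $cE_k$. Equation (3) gives $\sum_kE_k=qL/N\ge\eta/2$. Therefore
$$
\mathbb E\sum_k\min\Big\{|x_k|^2,\ \frac{\mu^2\eta^2\log(2/\eta)}{q}\Big\}\ge c\,\eta . \tag{14}
$$

The sum in (14) is at most $s\tau^2+\|x-x_{[s]}\|_2^2$. Take $\eta=C\epsilon^2$ with $C\ge1$ large enough that the right side of (14) is at least $2\epsilon^2$. If every trace (8) has $\|x-x_{[s]}\|_2\le\epsilon$, then $s\tau^2\ge\epsilon^2$. This is (1).

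**The case $p=1$.** Let $s\ge K$, and suppose that $R=N/(\mu^2s)$ is at least $\log^3N$. Take
$$
\lambda=\log(2N),\qquad\tau=\frac{\sqrt q}{\mu s},\qquad L=\lfloor\sqrt R\rfloor .
$$
Again (12) holds, and $qL\le N$. Hardy's inequality [10] states that
$$
\sum_{l\ge0}\frac{|c_l|}{l+1}\le\pi\int\Big|\sum_{l\ge0}c_lz^l\Big|.
$$
Apply it to each component of $\Phi_k(rz)$, and use $|\Phi_k|\ge q^{-1/2}\sum_a|\Phi_{k,a}|$. The integral in (13) is then at least $D_k/(2\pi)$, where
$$
D_k=\frac1{N\sqrt q}\sum_{a<q}\sum_{l<L}\frac{|\varphi_k(a+ql)|}{l+1}\le\frac{\mu\sqrt q\,(1+\log L)}{N}.
$$
For large $N$ we have $L\lambda(1+\log L)\le R$, which implies $D_k\le\tau/(L\lambda)$. Equation (3) gives $\sum_k|\varphi_k(j)|\ge N/\mu$, so $\sum_kD_k\ge\mu^{-1}\sqrt q\log(L+1)$. Hence
$$
\mathbb E\|x-x_{[s]}\|_1\ge\mathbb E\sum_k\min\{|x_k|,\tau\}-s\tau\ge\frac{\sqrt q}{\mu}\,(c\log R-1).
$$
For large $N$, the subtracted $1$ can be absorbed into $c$.

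We have proved parts (a) and (b) of the next theorem. Part (c) is derived in Appendix A.

**Theorem III.2 (Coherence, sparsity and accuracy).**

(a) Let $N\ge C$ and $K\le s\le N/(\mu^2\log^3N)$. In every basis of coherence $\mu$, some undamped $K$-mode trace has
$$
\|x-x_{[s]}\|_1\ge\frac{c\sqrt K}{\mu}\log\frac{N}{\mu^2s}.
$$

(b) Let $K/N\le\epsilon^2\le c$. In every basis of coherence $\mu$, some undamped $K$-mode trace needs at least
$$
\frac{cK}{\mu^2\epsilon^2\log(1/\epsilon)}
$$
coefficients to be approximated with RMSE $\epsilon$.

(c) For $\epsilon$ in the same range and every $1\le\mu\le1/\epsilon$, there is a basis of coherence at most $\mu$ in which $CK\log^3N/(\mu^2\epsilon^2)$ coefficients suffice for every $K$-mode trace.

In our normalization, the tail bound of [1] for one oscillation is $O(\log(N/s))$. Part (a) with $K=2$ shows that, in the stated range of $s$, no basis of bounded coherence improves it by more than a constant factor.

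### D. Shot complexity of shrinkage decoders

We now pass from approximation to estimation. Shot noise perturbs each empirical coefficient by about
$$
\nu=\sqrt{3^w/N_{\rm tot}} .
$$
A shrinkage solution takes the signs or phases of its coefficients from the data, so it cannot reliably recover coefficients below this level. For solutions with at most $s$ nonzero entries, the effect of subsampling is controlled by
$$
\Gamma=\min\Big\{\frac Nm,\ 1+\frac{\mu^2s\log^4N}{m}\Big\}.
$$

**Lemma III.1.** There is an absolute constant $\delta_0>0$ with the following property. Suppose $m\ge\mu^2$ and $N_{\rm tot}\ge3^w\mu^2$, and fix any trace. With probability at least $\delta_0$, every shrinkage solution with at most $s$ nonzero entries satisfies
$$
\|\hat x-x\|_2^2\ge\frac c{\Gamma^2}\sum_k\min\{|x_k|^2,\nu^2\}. \tag{15}
$$

The proof is in Appendix B. The bound holds for all such solutions at once. The penalty, its parameters and the support may therefore be chosen with knowledge of the true trace, as in the regularization sweeps of [1].

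Apply (14) with $\eta=C_1\Gamma^2\epsilon^2$. If $\nu^2\ge\mu^2\eta^2\log(2/\eta)/q$, then for some trace (8) the right side of (15) is at least $cC_1\epsilon^2$. This exceeds $\epsilon^2$ when $C_1$ is a large constant. We arrive at the main lower bound.

**Theorem III.3 (Shot lower bound).** Fix a basis of coherence $\mu$ and a sparsity budget $s$. Suppose that $K/N\le\epsilon^2\le c/\Gamma^2$, that $m\ge\mu^2$, and that
$$
3^w\mu^2\le N_{\rm tot}\le\frac{c\,3^wK}{\mu^2\,\Gamma^4\,\epsilon^4\log(1/\epsilon)} .
$$
Then there is a closed system with an undamped $K$-mode trace of a weight-$w$ Pauli observable for which the following holds. With probability at least $\delta_0$, every shrinkage solution with at most $s$ nonzero entries has RMSE greater than $\epsilon$.

For the DFT and DCT, the lower restrictions on $m$ and $N_{\rm tot}$ ask for no more than two timesteps and $2\cdot3^w$ shots.

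The factor $\Gamma$ is a constant if $m=\Omega(N)$ or if $m\ge\mu^2s\log^4N$. For $s=O(m)$ and bounded $\mu$, it is at most polylogarithmic, which gives (2). Theorems III.1 and III.3 then agree up to logarithms.

### E. Optimal shot complexity

The same measurements can be decoded more accurately. Define the unbiased estimate $\tilde f_j=(N/m)y_j$ for $j\in\Omega$, and set $\tilde f_j=0$ elsewhere. For $M$ observables and failure probability $\delta$, put
$$
v=\frac1m+\frac{3^w}{N_{\rm tot}},\qquad\Lambda=\log\frac{2MN}{\delta}.
$$
If $m=N$, omit the term $1/m$. The decoder has three steps.

1. Let $\ell$ range over $\lceil N/2\rceil$ and the smaller powers of two. For each $\ell$, form the $\ell\times\ell$ matrix $(\tilde f_{u+u'})_{u,u'}$ and keep its best rank-$K$ approximation.
2. For $j<\lceil N/2\rceil$, take the smallest such $\ell$ with $\ell\ge j+1$. Estimate $f_j$ by the average of antidiagonal $j$ of the truncated matrix. If $\ell<Nv\Lambda$, output zero instead.
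3. Treat the other half of the window in the same way, with time reversed.

Appendix C analyzes this decoder and gives a matching information bound.

**Theorem III.4 (Unrestricted decoding).**

(a) Suppose that $M$ Pauli observables of weight at most $w$ have $K$-mode traces. With probability at least $1-\delta$, all reconstructions satisfy
$$
\mathrm{RMSE}^2\le CKv\Lambda\log N .
$$
In particular, $\widetilde O(3^wK/\epsilon^2)$ shots suffice for RMSE $\epsilon$.

(b) Let $\epsilon\le1/4$. Any method that uses local classical shadows to reconstruct all undamped $K$-mode traces of weight-$w$ Pauli observables, with RMSE $\epsilon$ and success probability $2/3$, needs at least $c\,3^wK/\epsilon^2$ shots.

## IV. Conclusion

The baseline of [1] measures every timestep and budgets about $3^wN/\epsilon^2$ shots. For $K$-mode traces with $K/N\le\epsilon^2\le1/\mathrm{polylog}\,N$, the worst-case saving of CSST over that budget is $\widetilde\Theta(N\epsilon^2/K)$. Sparse shrinkage in another incoherent basis can improve this only by logarithms. Hankel decoding raises the saving to $\widetilde\Theta(N/K)$, which is optimal for local shadows.

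Our hard frequencies are spread over the whole band resolved by the time grid. Strongly oversampled traces can be more compressible, so the bounds are consistent with the faster coefficient decay seen in the simulations of [1]. The lower bound also leaves room for redundant dictionaries and for penalties that couple the phases of different coefficients.

One gap remains even for a single oscillation. At bounded coherence, we do not know whether the factor $\log(1/\epsilon)$ in (1) can be removed, or whether some incoherent basis compresses sinusoids slightly better than the DFT.

## Appendix A: A basis attaining the trade-off

We prove Theorem III.2(c). For $\mu<4$, use the DFT, Theorem III.1 and the inequality
$$
\|x-x_{[s]}\|_2\le\|x\|_1/\sqrt s. \tag{A1}
$$
Assume from now on that $4\le\mu\le1/\epsilon$. In particular $\mu\le\sqrt N$.

**The basis.** Place sample $j$ at position $j+\frac12$ in $[0,N]$, and put $\ell_0=\lceil2N/\mu^2\rceil$. Cut the interval at each distance $d=2^i\ell_0\le N/4$ from either end, where $i\ge0$. Give that cut an overlap of radius $d/4$. There is no overlap at $0$ or $N$.

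The local cosine basis [15] of this partition has, for a block $[a,a+\ell]$, the vectors
$$
\sqrt{2N/\ell}\;W(j)\cos\big(\vartheta_k(j+\tfrac12-a)\big),\qquad\vartheta_k=\pi(k+\tfrac12)/\ell,\quad0\le k<\ell .
$$
The window $W$ takes values in $[0,1]$ and rises and falls across the overlaps. The basis is orthonormal because it is obtained by rotating pairs of samples symmetric about each cut and then applying a DCT-IV in each block. Its coherence is at most $\sqrt{2N/\ell_0}\le\mu$.

Write $\widehat g(\theta)=\sum_jg_je^{-i\theta j}$. The coefficients in a block obey
$$
|x_k|\le\sqrt{2/(N\ell)}\;|\widehat{Wf}(\vartheta_k)|. \tag{A2}
$$
Choose the window profile in the Gevrey class of order two. Every interior window then satisfies
$$
|\widehat W(\theta)|\le C\ell\,e^{-c\sqrt{\ell|\theta|}},\qquad|\theta|\le\pi. \tag{A3}
$$
An end window satisfies the same bound after it is reflected about its endpoint.

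**End blocks.** By (A3), an end window is a superposition of modulations of total weight $O(1)$. It is supported on at most $2\ell_0$ samples. Apply (7) to those samples, with $Q=2\ell_0$ and with $K$ replaced by $\min\{K,2\ell_0\}$. By (A2), the coefficients of the block have $\ell_1$ norm at most
$$
C\sqrt{\ell_0/N}\,\sqrt K\log N\le C\mu^{-1}\sqrt K\log N .
$$
By (A1), keeping $CK\log^2N/(\mu^2\epsilon^2)$ coefficients from the two end blocks leaves an error of at most $\epsilon/2$.

**Interior blocks.** The window of an interior block of length $\ell$ stays at distance at least $\ell/8$ from both ends. Put $r=\lceil3\log_2N\rceil$. If $\ell<8r$, keep all coefficients of the block.

Otherwise let $B=\lfloor\ell/(8r)\rfloor$. Let $\Pi$ be the orthogonal projector onto the span of all length-$B$ segments of $f$, so $\operatorname{rank}\Pi\le K$. Following the reproducing-filter idea of [13], define
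$$
\psi_d=\frac1B\sum_{u-u'=d}\Pi_{uu'} .
$$
Since $\Pi$ fixes every segment, $(\psi*f)_j=f_j$ for $B-1\le j\le N-B$. Extend $f$ by zero. Then $g=\psi^{*r}*f$ agrees with $f$ on the support of $W$.

The trigonometric polynomial $\widehat\psi$ has degree less than $B$, values in $[0,1]$, and mean at most $K/B$. Bernstein's inequality gives $|\widehat\psi'|\le B$, so $\widehat\psi\ge1/4$ within distance $1/(4B)$ of the set $E=\{\widehat\psi\ge1/2\}$. Consequently $E$ is covered by $O(K)$ arcs of length $1/B$.

We have $|\widehat g|\le N$ everywhere, and $|\widehat g|\le N2^{-r}\le N^{-2}$ outside $E$. Since $\widehat{Wf}=\widehat W*\widehat g$, Eq. (A3) gives $|\widehat{Wf}|\le CN^{-2}$ at distance more than $C\log^2N/\ell$ from $E$.

Only $O(K\ell/B+K\log^2N)=O(K\log^2N)$ of the points $\vartheta_k$ are closer than this. Keep those coefficients. There are $O(\log N)$ interior blocks, so we keep $O(K\log^3N)$ coefficients in all. By (A2), the discarded ones have total Euclidean norm at most $CN^{-2}\le\epsilon/2$. Since $\mu\epsilon\le1$, the claimed count follows. ∎

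## Appendix B: Derivation of the shrinkage bound

We prove Lemma III.1 using two published results.

**Theorem B.1 (Restricted isometry [16]).** Suppose the $m$ times are drawn independently and uniformly, and $m\ge C\mu^2s\log^4N$. With probability at least $1-N^{-\log^3N}$, every submatrix $A_S$ with at most $2s$ columns satisfies $\|A_S^\dagger A_S-I\|\le1/2$.

**Theorem B.2 (Sampling without replacement [17]).** A continuous convex function of a sum of $m$ vectors or matrices sampled from a finite population has no larger expectation without replacement than with replacement.

**The sampling matrix.** Put $Z=\max_{|S|\le2s}\|A_S\|^2$. We always have $Z\le\|A\|_F^2=N$. For independent sampling, Theorem B.1 therefore gives $\mathbb EZ\le C$ once $m\ge m_0=\lceil C\mu^2s\log^4N\rceil$. For smaller $m$, adding rows shows that $\mathbb EZ\le Cm_0/m$.

Theorem B.2 transfers these bounds to a random subset $\Omega$, for which also $Z\le\|A\|^2=N/m$. Thus
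$$
\mathbb EZ\le C\Gamma. \tag{B1}
$$

**The noise.** Let $z=A^\dagger(b-Ax)$. Given $\Omega$, the entry $z_k$ is a sum of $N_{\rm tot}$ independent centered variables. Each is bounded by $2\mu\nu^2\le2\nu$. By (4), their total variance lies between $\frac23\nu^2\|Ae_k\|^2$ and $\nu^2\|Ae_k\|^2$. Moreover,
$$
\mathbb E\|Ae_k\|^2=1,\qquad\mathbb E\|Ae_k\|^4\le1+\mu^2/m\le2 .
$$
It follows that $\frac23\nu^2\le\mathbb E|z_k|^2\le\nu^2$ and $\mathbb E|z_k|^4\le10\nu^4$. Hölder's inequality then gives $\mathbb E|z_k|\ge c\nu$.

For $x_k\ne0$, let $\Delta_k$ be the distance from $z_k$ to the ray $\{tx_k:t\ge0\}$. Rotate this ray to the positive real axis. Then $\Delta_k$ dominates both $|\operatorname{Im}z_k|$ and the negative part of $\operatorname{Re}z_k$. Since $z_k$ is centered, $\mathbb E\Delta_k\ge\mathbb E|z_k|/3$. Also $\Delta_k\le|z_k|$.

By the Paley–Zygmund and Chebyshev inequalities, there is an absolute constant $c_0\in(0,1)$ such that
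$$
\Delta_k\ge c_0\nu\quad\text{and}\quad|z_k|\le\nu/c_0 \tag{B2}
$$
hold together with probability at least $c_0$. Call $k$ *misleading* when (B2) holds.

**A good event.** Let $J$ index the $s$ largest entries of $x$, and put $x'=x-x_{[s]}$. Give index $k$ the weight $\min\{|x_k|^2,\nu^2\}$. In expectation, misleading indices carry at least a fraction $c_0$ of the weight of $J$. So they carry at least a fraction $c_0/2$ with probability at least $c_0/2$.

Next use (B1), the identity $\mathbb E\|Ax'\|_2^2=\|x'\|_2^2$, and Markov's inequality. Except with probability $c_0/4$,
$$
Z\le C\Gamma\quad\text{and}\quad\|Ax'\|_2\le C\|x'\|_2 .
$$
All these conclusions hold together with probability at least $\delta_0=c_0/4$. The rest of the argument is deterministic on this event.

**Any sparse shrinkage solution.** Let $\hat x$ be a shrinkage solution with at most $s$ nonzero entries, and put $h=\hat x-x$. Since $x_{[s]}$ is a best $s$-term approximation, $\|x'\|_2\le\|h\|_2$. The vector $h+x'$ has at most $2s$ nonzero entries, so $\|Ah\|_2\le C\sqrt\Gamma\,\|h\|_2$. Writing $d=A^\dagger Ah$, we obtain
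$$
\|d_J\|_2\le C\Gamma\|h\|_2. \tag{B3}
$$

The correlation of the residual with column $k$ is
$$
\big(A^\dagger(b-A\hat x)\big)_k=z_k-d_k .
$$
If $\hat x_k\ne0$, first-order optimality on the disk in Definition III.1 says that this number is a nonnegative multiple of $\hat x_k$.

We claim that every misleading index $k$ satisfies
$$
|h_k|\ge c_0^2|x_k|/8\quad\text{or}\quad|d_k|\ge c_0\nu/2. \tag{B4}
$$
Suppose both inequalities fail. Then $\hat x_k\ne0$, and the unit complex numbers in the directions of $\hat x_k$ and $x_k$ differ by less than $c_0^2/4$. Since $|z_k-d_k|\le2\nu/c_0$, the point $z_k-d_k$ lies within $c_0\nu/2$ of the ray through $x_k$. This gives $\Delta_k<c_0\nu$, contradicting (B2).

Sum the squares in (B4) over the misleading indices in $J$. The indices outside $J$ have total weight at most $\|x'\|_2^2\le\|h\|_2^2$. By (B3),
$$
\sum_k\min\{|x_k|^2,\nu^2\}\le C\big(\|h\|_2^2+\|d_J\|_2^2\big)\le C\Gamma^2\|h\|_2^2 ,
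$$
which is (15). ∎

## Appendix C: Unrestricted decoding

### 1. The Hankel decoder

Fix a scale $\ell\ge Nv\Lambda$, and let $B=\{0,\dots,2\ell-2\}$. Let $H$ and $\widetilde H$ be the $\ell\times\ell$ Hankel matrices of $f$ and $\tilde f$. After reversing its columns, $\widetilde H-H$ embeds in a circulant matrix of size $2\ell$. Hence
$$
\|\widetilde H-H\|\le\max_{\theta\in(\pi/\ell)\mathbb Z}\Big|\sum_{j\in B}(\tilde f_j-f_j)e^{-i\theta j}\Big| .
$$
We split each sum into a sampling error and a shot error.

The sampling error is a centered sum of $m$ terms of size $O(N/m)$. Under independent sampling its variance is at most $2\ell N/m$, and Theorem B.2 lets us apply Bernstein's tail bound with this variance. The sampling error vanishes when $m=N$. The same tail bound gives $|\Omega\cap B|\le Cm\ell/N$.

Given such an $\Omega$, the shot error is a sum of independent centered terms. By (4), each has size at most $2\cdot3^wN/N_{\rm tot}$, and their total variance is at most $C3^w\ell N/N_{\rm tot}$.

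There are $O(MN)$ choices of observable, end of the window, scale and frequency. A union bound shows that, with probability at least $1-\delta$, all the matrices satisfy
$$
\|\widetilde H-H\|\le C\big(\sqrt{\ell Nv\Lambda}+Nv\Lambda\big)\le C\sqrt{\ell Nv\Lambda}.
$$

Let $H'$ be the best rank-$K$ approximation of $\widetilde H$. Since $H$ has rank at most $K$, we have $\|H'-H\|\le2\|\widetilde H-H\|$. The difference $H'-H$ has rank at most $2K$, so
$$
\|H'-H\|_F^2\le8K\|\widetilde H-H\|^2\le CK\ell Nv\Lambda .
$$
Each antidiagonal used at this scale has more than $\ell/2$ entries. The scale therefore contributes at most $CKNv\Lambda$ to the sum of squared errors.

There are $O(\log N)$ scales. At most $2Nv\Lambda$ timesteps are set to zero, and each contributes at most one. Dividing by $N$ gives the error bound in Theorem III.4(a).

For the shot count, put $m_*=\lceil CK\Lambda\epsilon^{-2}\log N\rceil$, and take $m=\min\{N,m_*\}$ and $N_{\rm ST}=\lceil3^wm_*/m\rceil$. ∎

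### 2. The information bound

Use the system (9) with a $K$-state clock and $\omega=0$. For $\sigma\in\{\pm1\}^K$, choose the angles so that
$$
\cos\theta_a=4\epsilon\sigma_a,\qquad\sin\theta_a=\sqrt{1-16\epsilon^2}.
$$
The resulting trace is $K$-periodic, so it is an undamped $K$-mode trace.

By the Gilbert–Varshamov bound, there are at least $\max\{2,e^{K/8}\}$ sign vectors at pairwise Hamming distance at least $K/4$. Each residue class modulo $K$ contains at least $N/(2K)$ timesteps. The corresponding traces therefore have pairwise squared RMSE at least $8\epsilon^2$, and an $\epsilon$-accurate reconstruction identifies $\sigma$. By Fano's inequality, the data must carry at least $cK$ nats about a uniformly chosen $\sigma$.

A snapshot depends on $\sigma$ only if all $w$ signal qubits are measured in the $Z$ basis, which happens with probability $3^{-w}$. In that case their parity has mean $\pm4\epsilon$. Compare the snapshot with the same distribution in which this parity is unbiased. The relative entropy is at most $16\epsilon^2/3^w$.

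By the chain rule, the data carry at most $16\epsilon^2N_{\rm tot}/3^w$ nats, even if the timesteps are chosen adaptively. Hence $N_{\rm tot}\ge c\,3^wK/\epsilon^2$, which is Theorem III.4(b). ∎
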